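# Age of Information in Slotted ALOHA With Shared Energy Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feedback-free slotted ALOHA on the collision channel, where $U$ devices empty their batteries at each transmission and share $M$ independent energy sources. We let $U\to\infty$ with update and energy arrival probabilities of order $1/U$. For threshold strategies, the battery profile of devices that share a source is Dirichlet-multinomial. This gives the throughput in closed form. For transmission on a full battery, the average age of information (AoI) grows at least linearly with the update rate, although it stays bounded under independent harvesting. We then optimize over all battery-dependent transmission probabilities. If updates arrive at least once per $U$ slots and no faster than energy units, we determine the gap to the benchmark $2.156\,U$ up to absolute constant factors. For a battery of capacity $E$ matched to the harvesting rate, and sufficiently frequent updates, the normalized gap is of order $E^{-1}+(ME)^{-2/3}$.

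## I. Introduction

Monitoring applications in the Internet of Things need fresh data from many uncoordinated devices. Freshness is commonly measured by the age of information (AoI) [1]. With $U$ devices, slotted ALOHA attains an average AoI of about $eU$ [2]. Zhu *et al.* [3] recently showed that independent backoff timers reduce this to $\gamma U$, with $\gamma\approx2.156$, without any feedback. They also showed that this is asymptotically optimal among such backoff protocols.

Ngo *et al.* [4], [5] analyzed slotted ALOHA with energy-harvesting devices that adapt their transmission probability to their battery level. Their central object is the *battery profile*, i.e., the number of devices at each level. It is multinomial because the devices harvest independently. Further AoI analyses of random access with energy harvesting appear in [6], [7]. However, nearby devices are often powered by the same radio beacon or the same vibrating machine. Correlated harvesting was studied in [8] for the throughput of two devices. To our knowledge, its effect on the battery profile and the AoI of a large network has not been determined.

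This paper asks what happens in the model of [4] when the devices share $M$ energy sources. The battery process of a single device is unchanged. However, a battery that is emptied at every transmission acts as a backoff timer, and the timers of different devices now tick together. We consider the collision channel and let $U\to\infty$, with $a$ updates and $h$ energy units arriving at each device per $U$ slots on average.

For threshold strategies, which include both baselines of [4], we find the battery profile exactly (Theorem 1). When the access rate of a charged device equals the energy rate, all profiles are equally likely. That is, the batteries obey Bose–Einstein statistics. Dirichlet laws are known to arise in related mass-exchange models [9]–[11], and we give a direct proof for the present one.

Our main result (Theorem 2) covers all battery-dependent transmission probabilities. For $1\le a\le h$ and every battery capacity $E$, the minimum normalized average AoI exceeds $\gamma$ by

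$$
\frac1h+\frac1{(Mh)^{2/3}}+\frac1{a^2}+\Big[\Big(m-\frac Eh\Big)^+\Big]^2,\qquad m\approx1.302,
$$

up to absolute constant factors. The second term is the cost of sharing. It arises because no strategy can both transmit very regularly and keep the channel load very steady (Lemma 4).

*Notation:* We write $x^+=\max\{x,0\}$, $(x)_j=x(x+1)\cdots(x+j-1)$, and $\|X\|_2=\mathbb E[X^2]^{1/2}$. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

## II. System Model

A total of $U$ slot-synchronous devices report to a gateway. Each device obtains a new reading in a slot with probability (w.p.) $\alpha$, independently of everything else.

*1) Energy Harvesting:* The devices form $M$ groups of equal size, each with one source. The sources are independent, and each emits in a slot w.p. $\eta$, independently across slots. An emission gives one energy unit to every device of the group that is neither transmitting nor full. The battery capacity is $E\ge1$. We write $M=\infty$ for the setting of [4], where each device has a private source.

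*2) Medium Access Protocol:* A device with battery level $b$ transmits a new reading w.p. $\pi_b$ and discards it otherwise. A transmission empties the battery. We have $\pi_0=0$, and we require $\pi_E>0$, so that a full device does not stay silent forever. A packet is decoded if and only if it is alone in its slot. There is no feedback.

*3) Age of Information:* The AoI $\Delta$ of a device is the time since the generation of its last decoded reading. We denote its steady-state mean by $\bar\Delta$.

*4) Large-Network Regime:* We set $\alpha=1-e^{-a/U}$ and $\eta=1-e^{-h/U}$, and let $U\to\infty$ with $a,h,E,M,\boldsymbol\pi$ fixed. We study

$$
A=\lim_{U\to\infty}\bar\Delta/U,\qquad A^*=\inf_{\boldsymbol\pi}A,
$$

and the limit $S$ of the mean number of decoded packets per slot. Lemma 1 shows that these limits exist.

Let $\lambda_b=a\pi_b$, with $\lambda_b=\lambda_E$ for $b>E$. A *threshold strategy* has $\lambda_b=\lambda\mathbb 1\{b\ge k\}$, where $1\le k\le E$ and $0<\lambda\le a$. For such a strategy we set $\kappa=h/\lambda$. The two baselines of [4] have $\lambda=a$ and $k\in\{1,E\}$.

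## III. Battery Evolution

*1) Battery Level of a Generic Device:* We measure time in units of $U$ slots and introduce a continuous-time system. Each source is a Poisson process of rate $h$. Each device receives readings at Poisson rate $a$. Every reading has a uniform mark in $[0,1]$, and is transmitted at level $b$ if its mark is below $\pi_b$. The slotted system is obtained by cutting time into slots of length $1/U$ and keeping the first point of each process in each slot.

An interval with $E$ energy arrivals and no reading ends with a full battery. Such intervals occur almost surely in every half-line. Hence, the stationary battery level is a function of the past of the device's source and readings. Moreover, for large $U$, the finitely many points since the last such interval lie in distinct slots. We obtain the following *coupling property*: almost surely, on any bounded interval, a given device makes the same transitions in both systems once $U$ is large enough.

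The transmissions of a device form a renewal process. We denote its inter-transmission time by $T$ and its rate by $\bar G=1/\mathbb E[T]$. Neither depends on $M$. For a threshold strategy, $T$ is a sum of independent exponentials, $k$ with rate $h$ and one with rate $\lambda$. Therefore,

$$
\bar G=\frac h{k+\kappa},\qquad \operatorname{Var}[T]=\frac{k+\kappa^2}{h^2}.\tag{1}
$$

*2) Battery Profile:* Given the sources, the devices are independent. Let $x^{(i)}_b(t)$ be the conditional probability, given source $i$, that a device of group $i$ has level $b$ just before time $t$. We define the *load* as

$$
G(t)=\frac1M\sum_{i=1}^MG^{(i)}(t),\qquad G^{(i)}(t)=\sum_b\lambda_bx_b^{(i)}(t).
$$

The processes $G^{(i)}$ are independent and identically distributed (i.i.d.). They are stationary, take values in $[0,a]$, and have mean $\bar G$. For $M=\infty$, we set $G\equiv\bar G$. We omit the argument $t$ when $t=0$.

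**Theorem 1 (Battery profile).** *Consider a threshold strategy in the continuous-time system, and merge all levels $b\ge k$ into level $k$. The steady-state profile $\boldsymbol L=(L_0,\dots,L_k)$ of $n$ devices that share a source satisfies*

$$
\mathbb P[\boldsymbol L=\boldsymbol\ell]=\frac{n!}{(k+\kappa)_n}\,\frac{(\kappa)_{\ell_k}}{\ell_k!},\qquad \sum_b\ell_b=n.\tag{2}
$$

*Moreover, $(x_0^{(i)},\dots,x_k^{(i)})\sim\mathrm{Dirichlet}(1,\dots,1,\kappa)$, and hence $G^{(i)}/\lambda\sim\mathrm{Beta}(\kappa,k)$.*

*Proof:* We divide all rates by $\lambda$. At rate $\ell_k$, one device moves from level $k$ to level $0$. At rate $\kappa$, the profile becomes $(0,\ell_0,\dots,\ell_{k-2},\ell_{k-1}+\ell_k)$. The state $\ell_k=n$ is reachable from every state, so the stationary distribution is unique.

Let $p_j=(\kappa)_j/j!$ and consider a state with $\ell_k=j$. Under the weights $p_{\ell_k}$, its outflow is $(\kappa+j)p_j=(j+1)p_{j+1}$.

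- If $\ell_0>0$, the state is entered only by a transmission, with inflow $(j+1)p_{j+1}$.
- If $\ell_0=0$, it is entered only by an energy arrival, from $(\ell_1,\dots,\ell_{k-1},j-i,i)$ with $0\le i\le j$. Since $\kappa p_i=(i+1)p_{i+1}-ip_i$, the inflow is $\sum_{i\le j}\kappa p_i=(j+1)p_{j+1}$.

Thus the balance equations hold. The weights sum to the coefficient of $z^n$ in $(1-z)^{-k-\kappa}$, which is $(k+\kappa)_n/n!$. This proves (2).

Given the source, $\boldsymbol L$ is multinomial. Hence, (2) gives

$$
\mathbb E\Big[\prod_b\big(x_b^{(i)}\big)^{\ell_b}\Big]=\frac{(\kappa)_{\ell_k}\prod_{b<k}\ell_b!}{(k+\kappa)_n}
$$

for all $n$ and $\boldsymbol\ell$. These are the Dirichlet moments, and they determine the distribution. ∎

For $\kappa=1$, the distribution (2) is uniform. By the coupling property, (2) is also the limiting profile of any $n$ devices of one group in the slotted system.

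## IV. AoI Analysis

*1) Preliminaries:* We now allow any strategy. Let $t_n$ be the transmission times of a device of interest in group $1$. We write $T_n=t_{n+1}-t_n$, $G_n=G(t_n)$, and $s_n=e^{-G_n}$, and define

$$
y(t)=\int_0^\infty\prod_{n:\,t-\theta<t_n\le t}(1-s_n)\,\mathrm d\theta .
$$

**Lemma 1 (Large-network limit).** *It holds that $A=\mathbb E[y(0)]$ and $S=\mathbb E[Ge^{-G}]$.*

*Proof:* We condition on the sources and on the readings of the device of interest. For $M=\infty$, we condition only on its own source and readings, and read $G^{(i)}$ as $\bar G$. Fix $\theta>0$. For large $U$, the device transmits during $(-\theta,0)$ exactly in the slots containing the points $t_n$.

By the coupling property and dominated convergence, another device in group $i$ transmits in the slot of $t_n$ w.p. $(G^{(i)}(t_n)+o(1))/U$. It transmits in two given slots w.p. at most $\alpha^2$. The other devices are conditionally independent. Hence, for every set $J$ of these slots, the probability that all of them are free of interference tends to $\prod_{n\in J}s_n$. Inclusion–exclusion and bounded convergence give

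$$
\mathbb P[\Delta>U\theta]\to\mathbb E\Big[\prod_{-\theta<t_n\le0}(1-s_n)\Big].
$$

The same computation for one fixed slot gives $S=\mathbb E[G^{(1)}e^{-G}]$, which equals $\mathbb E[Ge^{-G}]$ by symmetry.

It remains to show uniform integrability. A transmission succeeds whenever no other device has a reading in its slot. These events have probability at least $e^{-a}$, are independent across slots, and are independent of the transmissions of the device of interest. So $\Delta$ is at most one slot, plus the time since the last transmission, plus a geometric number of inter-transmission times. Each inter-transmission time has mean at least $1/\eta$. It is stochastically dominated by a sum of $E$ geometric variables with parameter $\eta$ and one with parameter $\alpha\pi_E$. Thus $\|\Delta/U\|_2$ is bounded, and the means converge. ∎

Let $\mathbb P^0$ and $\mathbb E^0$ denote the Palm probability and expectation, under which $t_0=0$ [12]. The sequence $(T_n,G_n)$ is then stationary, and the $T_n$ are i.i.d. copies of $T$. Also, $T_0$ is independent of $G_0$, because the battery is empty at time $0$ and $G_0$ depends only on the past. Given the sources, the device transmits at rate $G^{(1)}(t)$. By symmetry among the groups, for measurable $f\ge0$,

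$$
\bar G\,\mathbb E^0[f(G_0)]=\mathbb E[Gf(G)].\tag{3}
$$

*2) Average AoI:* Let $\psi(u)=u/(e^u-\frac12)$. Its derivative has the sign of $e^u(1-u)-\frac12$, which decreases on $u>0$ and has a simple zero at $g\approx0.768$. We set

$$
\gamma=1/\psi(g)\approx2.156,\qquad m=1/g\approx1.302 .
$$

The value $\gamma$ is the constant of [3]. Since $\psi''(g)<0$ and $\psi$ vanishes at infinity,

$$
\psi(g)-\psi(u)\ge c\min\{(u-g)^2,1\},\qquad u\ge0.\tag{4}
$$

Let $y_n=y(t_n-)$ and $z_n=(1-s_n/2)y_n$.

**Lemma 2 (Average AoI).** *For every strategy, every $M$, and every $u\in\mathbb R$,*

$$
A-2u+u^2\,\mathbb E[\psi(G)]=\bar G\,\mathbb E^0\Big[\frac{(z_0-u)^2}{e^{G_0}-1/2}\Big].\tag{5}
$$

*Furthermore,*

$$
\gamma\le\frac1{\mathbb E[\psi(G)]}\le A\le\frac{\bar G}2\,\mathbb E^0\big[T_0^2(e^{G_0}+e^{G_1}-1)\big].\tag{6}
$$

*For $M=\infty$, we have $A=1/\psi(\bar G)+\bar G\operatorname{Var}[T]/2$.*

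*Proof:* The process $y$ grows with unit slope between transmissions, and

$$
y_1=(1-s_0)y_0+T_0.\tag{7}
$$

Since $s_n\ge e^{-a}$, we have $y_0\le\sum_{j\ge1}(1-e^{-a})^{j-1}T_{-j}$, so $\mathbb E^0[y_0^2]<\infty$. The area under $y$ on $[t_0,t_1]$ is $\frac12(y_1^2-(1-s_0)^2y_0^2)$, and $A$ is $\bar G$ times its Palm mean. Stationarity gives $A=\bar G\,\mathbb E^0[s_0(1-s_0/2)y_0^2]$. Taking means in (7) gives $1=\bar G\,\mathbb E^0[s_0y_0]$.

With $\omega=1/(e^{G_0}-\frac12)$, these two identities and (3) read

$$
A=\bar G\,\mathbb E^0[\omega z_0^2],\qquad 1=\bar G\,\mathbb E^0[\omega z_0],\qquad \mathbb E[\psi(G)]=\bar G\,\mathbb E^0[\omega].
$$

This proves (5). The choice $u=1/\mathbb E[\psi(G)]$ gives the lower bounds in (6).

By convexity, (7) implies $y_1^2\le(1-s_0)y_0^2+T_0^2/s_0$. Hence $\mathbb E^0[s_1y_1^2]=\mathbb E^0[s_0y_0^2]\le\mathbb E^0[T_0^2/s_0]$. The area also equals $y_1T_0-T_0^2/2$, which is at most $\frac12(s_1y_1^2+T_0^2/s_1-T_0^2)$. This gives the upper bound.

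For $M=\infty$, the variables $y_0$ and $T_0$ are independent, $s_0=e^{-\bar G}$, and $\mathbb E^0[y_0]=e^{\bar G}/\bar G$. Writing the area as $(1-s_0)y_0T_0+T_0^2/2$ gives the last claim. ∎

**Corollary 1 (Threshold strategies).** *For a threshold strategy and $M<\infty$,*

$$
S=\bar G\;{}_1F_1\Big(\kappa+1;k+\kappa+1;-\frac\lambda M\Big)\;{}_1F_1\Big(\kappa;k+\kappa;-\frac\lambda M\Big)^{M-1},\tag{8}
$$

*where ${}_1F_1$ is Kummer's function. Moreover, $S\le M\kappa$ and $A\ge1/(2M\kappa\ln2)$.*

*Proof:* A $\mathrm{Beta}(p,q)$ variable $X$ has $\mathbb E[e^{-uX}]={}_1F_1(p;p+q;-u)$, and its size-biased version is $\mathrm{Beta}(p+1,q)$. So (8) follows from $S=\mathbb E[G^{(1)}e^{-G}]$ and Theorem 1.

Energy arrivals occur at total rate $Mh$, and between them $\mathrm dG/\mathrm dt=-\lambda G$. Thus, for $f\ge0$,

$$
\mathbb E[f(G)]\le Mh\int_0^\infty\frac{f(u)}{\lambda u}\,\mathrm du .
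$$

The right-hand side is $M\kappa$ for $f(u)=ue^{-u}$ and $2M\kappa\ln2$ for $f=\psi$. We conclude by (6). ∎

For the full-battery baseline, this gives $A\ge a/(2Mh\ln2)$, which diverges as $a\to\infty$. With independent harvesting, $A$ instead tends to the finite value $1/\psi(h/E)+1/(2h)$.

## V. Minimum Average AoI

We now determine how much of this loss can be avoided by choosing $\boldsymbol\pi$.

*1) From One Transmission to the Next:* Let $M<\infty$. Let $\tau_0/h$ be the time since the last arrival of source $1$ before time $0$. Let $\tau_1/h,\tau_2/h,\dots$ be the lengths of the preceding gaps between arrivals. The $\tau_i$ are i.i.d. unit exponentials. We call a stationary process $f$ *causal* if $f(0)=\tilde f(\tau_0,\tau_1,\dots)$ and $f(t)$ is the same function of the gaps seen from $t$. The process $G^{(1)}$ is causal.

Suppose that, given the source, some of the transmissions of the device occur at a causal rate $f(t)$. A device that empties its battery in gap $b$ and then stays silent has seen $j$ arrivals in gap $b-j$. With $\mu_b=\lambda_b/h$, the transmissions that directly follow therefore occur at time $0$ at rate

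$$
Kf=\sum_{b\ge1}F_b\,\mu_b\prod_{j=1}^be^{-\mu_j\tau_{b-j}},\qquad F_b=\int_0^{\tau_b}\tilde f(u,\tau_{b+1},\dots)\,\mathrm du.\tag{9}
$$

We use (9) to define $K$ for all bounded causal $f$. Every transmission has a predecessor, so $KG^{(1)}=G^{(1)}$.

Let $N$ be the number of source arrivals between two consecutive transmissions, including those lost to a full battery. Then

$$
\mathbb P[N=b]=\mu_b\prod_{j=1}^b(1+\mu_j)^{-1}.\tag{10}
$$

**Lemma 3.** *For bounded causal $f$, we have $\mathbb E|Kf|\le\mathbb E|f|$. If $a\le h$, then also $\|Kf\|_2\le3\|f\|_2$.*

*Proof:* We may assume $f\ge0$. For a unit exponential $\tau$, integration by parts gives

$$
\mathbb E[\phi(\tau)]-\phi(0)=\mathbb E[\phi'(\tau)].\tag{11}
$$

Applying (11) in the variable $\tau_b$ gives $\mathbb E[F_b]=\mathbb E[f]$. It also gives $\mathbb E[F_b^2]=2\mathbb E[F_b\tilde f(\tau_b,\dots)]$, whence $\|F_b\|_2\le2\|f\|_2$. The factors of each term in (9) are independent. The first claim now follows from (10).

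Let $v_j=\|e^{-\mu_j\tau}\|_2=(1+2\mu_j)^{-1/2}$. If $a\le h$, then $\mu_b\le1$, and

$$
\mu_bv_b=\tfrac12\big(1+\sqrt{1+2\mu_b}\big)(1-v_b)\le\tfrac32(1-v_b).
$$

Minkowski's inequality gives $\|Kf\|_2\le3\|f\|_2\sum_b(1-v_b)\prod_{j<b}v_j$. The sum telescopes and is at most $1$. ∎

*2) Regularity Forces Load Fluctuations:* A typical time instant falls in a length-biased energy gap. If $N$ is predictable, then at the next transmission we know roughly where that long gap lies. Transmission times are then dependent on the source, which means that the load is not constant. The next lemma quantifies this.

**Lemma 4.** *Consider any strategy and $M<\infty$. Let $I$ be a set of $W$ consecutive integers, all at least $W$, such that $\mathbb P[N\in I]\ge0.99$. Then*

$$
\mathbb E|G-\bar G|\ge\frac{\bar G}{46\sqrt{MW}}.
$$

*Proof:* Let $R=K1$, which is (9) with $F_b=\tau_b$. By (10), $R$ is a probability density with respect to the law of $(\tau_i)$. It is the density of the following sequence. Draw $N$ and a unit exponential $\tau$, independently of each other and of $(\tau_i)$, and set

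$$
\tau_i'=\begin{cases}\tau_i/(1+\mu_{N-i}),&i<N,\\ \tau_i+\tau,&i=N,\\ \tau_i,&i>N.\end{cases}
$$

Let $V=\sum_{i\in I}\tau_i$, $V'=\sum_{i\in I}\tau_i'$, and $\rho_j=\mu_j/(1+\mu_j)$. Then

$$
V'=V+\tau\mathbb 1\{N\in I\}-Z,\qquad Z=\sum_{i\in I,\ i<N}\rho_{N-i}\tau_i .
$$

We first bound $\mathbb E[Z]$. With $H(n)=\sum_{j=1}^n\rho_j$, we have $\mathbb P[N>n]=\prod_{j\le n}(1-\rho_j)\le e^{-H(n)}$. Taking $n=W-1$ gives $H(W-1)\le-\ln0.99$. Taking the least $n$ with $H(n)>u$ gives $\mathbb P[H(N-1)>u]\le e^{-u}$, so $\mathbb E[H(N-1)^2]\le2$. Now $\mathbb E[Z\mid N]$ is at most $H(W-1)$ if $N\in I$, and at most $H(N-1)$ always. By the Cauchy–Schwarz inequality,

$$
\mathbb E[Z]\le-\ln0.99+\sqrt{0.02}<0.16 .
$$

Let $\phi(v)$ be $v-W$ clipped to $[-4\sqrt W,4\sqrt W]$. By (11) and Markov's inequality,

$$
\mathbb E[\phi(V+\tau)-\phi(V)]=\mathbb P\big[|V+\tau-W|<4\sqrt W\big]\ge1-\frac{W+2}{16W}\ge\frac{13}{16}.
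$$

Since $\phi$ is $1$-Lipschitz,

$$
\mathbb E[(R-1)\phi(V)]=\mathbb E[\phi(V')-\phi(V)]\ge0.99\cdot\tfrac{13}{16}-0.16>\tfrac12 .
$$

Hence $\mathbb E|R-1|\ge1/(8\sqrt W)$.

Let $Y_i=G^{(i)}-\bar G$. From $KG^{(1)}=G^{(1)}$, we get $\bar G(R-1)=Y_1-KY_1$. Lemma 3 then gives $\mathbb E|Y_1|\ge\bar G/(16\sqrt W)$.

Finally, let $\sigma_i$ be independent uniform signs. Khintchine's inequality [13] states that $\mathbb E|\sum_i\sigma_iu_i|\ge(\frac12\sum_iu_i^2)^{1/2}$ for real $u_i$. The $Y_i$ are independent and centered, so symmetrization gives

$$
\mathbb E\Big|\sum_iY_i\Big|\ge\frac12\mathbb E\Big|\sum_i\sigma_iY_i\Big|\ge\frac1{\sqrt8}\mathbb E\Big[\Big(\sum_iY_i^2\Big)^{1/2}\Big]\ge\sqrt{\frac M8}\,\mathbb E|Y_1| .
$$

Dividing by $M$ completes the proof. ∎

*3) Optimal Gap:* We define

$$
D=\frac1h+\frac1{(Mh)^{2/3}}+\frac1{a^2}+\Big[\Big(m-\frac Eh\Big)^+\Big]^2,
$$

where the second term is $0$ for $M=\infty$.

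**Theorem 2 (Minimum average AoI).** *There are absolute constants $c,C>0$ such that, for all $1\le a\le h$, all $E\ge1$, and all $M\in\{1,2,\dots,\infty\}$,*

$$
cD\le A^*-\gamma\le CD .
$$

*The upper bound holds for all $a,h\ge1$ and is achieved by a threshold strategy.*

*Proof of the upper bound:* If $D>1/16$, we take $k=\lambda=1$. Then $G\le1$ and $\mathbb E[T^2]\le6$, so (6) gives $A<14$, which suffices.

Otherwise, we choose

$$
\kappa_0=\max\{h/a,\,(h^2/M)^{1/3}\},\qquad k=\min\{E,\lfloor mh-\kappa_0\rfloor\},\qquad\kappa=mh-k .
$$

Since $\kappa_0/h\le\sqrt D\le1/4$, we have $k\ge1$. Since $\kappa\ge\kappa_0$, we have $\lambda=h/\kappa\le a$. The strategy is thus admissible. Moreover, $\kappa\le\max\{mh-E,\kappa_0+1\}\le2h\sqrt D$. By (1), $\bar G=g$ and $\operatorname{Var}[T]\le6D$.

The fourth central moment of a sum of independent exponentials is at most nine times its squared variance. Hence

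$$
\operatorname{Var}[T^2]\le\mathbb E[(T^2-m^2)^2]\le8m^2\operatorname{Var}[T]+18\operatorname{Var}[T]^2\le CD .
$$

Suppose that $M<\infty$, and let $r=M\kappa\ge(Mh)^{2/3}\ge1/D$. By Theorem 1, $G^{(i)}/\lambda$ is distributed as $X=\Gamma/(\Gamma+\Gamma')$, where $\Gamma,\Gamma'$ are independent gamma variables with shapes $\kappa,k$ and unit scale. Since $X$ is independent of $\Gamma+\Gamma'$, we have $\mathbb E[\Gamma\mid X]=(k+\kappa)X$. So $G$ is distributed as a conditional expectation of a gamma variable with shape $r$ and mean $g$. Applying Jensen's inequality to $u\mapsto ue^{ju}$ and using (3), we obtain

$$
e^{jg}\le\mathbb E^0[e^{jG_0}]\le(1-jg/r)^{-r-1}\le e^{jg}+CD,\qquad j=1,2 .
$$

Under $\mathbb P^0$, the variables $e^{G_0}$ and $e^{G_1}$ therefore have mean at most $e^g+CD$ and variance at most $CD$. This is trivially true for $M=\infty$. Their covariances with $T_0^2$ are at most $CD$ by the Cauchy–Schwarz inequality. Then (6) yields

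$$
A\le g\,(m^2+6D)\big(e^g-\tfrac12+CD\big)+CD\le\gamma+CD .\qquad∎
$$

*Proof of the lower bound:* Fix any strategy and let $\varepsilon=A-\gamma\ge0$. Since $D<5$, we may assume that $\varepsilon$ is below a small absolute constant. From (5) with $u=\gamma$,

$$
\varepsilon=\gamma^2\,\mathbb E[\psi(g)-\psi(G)]+\bar G\,\mathbb E^0\Big[\frac{(z_0-\gamma)^2}{e^{G_0}-1/2}\Big].
$$

Both terms are nonnegative. Using (3) and (4), we get

$$
\mathbb E[\min\{(G-g)^2,1\}]\le C\varepsilon,\qquad\mathbb P[G>2]\le C\varepsilon,\tag{12}
$$

$$
\bar G\,\mathbb E^0\big[\big((z_0-\gamma)^2+(G_0-g)^2\big)\mathbb 1\{G_0\le2\}\big]\le C\varepsilon.\tag{13}
$$

For small $\varepsilon$, (12) also gives

$$
\tfrac12\le\bar G\,\mathbb P^0[G_0\le2]=\mathbb E[G\mathbb 1\{G\le2\}]\le2.\tag{14}
$$

*Step 1: Overloaded periods are rarely entered.* By (12), the load exceeds $2$ only for a small fraction of time. Such periods could still carry many transmissions, so we show that

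$$
\bar G\,\mathbb P^0[G_0\le2<G_1]\le C\sqrt\varepsilon.\tag{15}
$$

For $M=\infty$ the left-hand side is zero, so let $M<\infty$. Set $f_i=G^{(i)}\mathbb 1\{G^{(i)}\le2M\}$, $\bar f=\frac1M\sum_if_i\le G$, and $\beta=\mathbb E[f_1]$. Then $\mathbb E[f_1^2]\le2M\beta$ and $\operatorname{Var}[\bar f]\le2\beta$. Since $\mathbb P[\bar f\le2]\ge\frac12$, Chebyshev's inequality gives $((\beta-2)^+)^2\le4\beta$, so $\beta<8$. Thus $\|\bar f\|_2\le9$ and $\|f_1\|_2\le4\sqrt M$.

The $M$ events $\{G^{(i)}>2M\}$ are independent and equally likely, and each implies $G>2$. By (12), each has probability at most $C\varepsilon/M$.

The left-hand side of (15) is the rate of transmissions that see $G>2$ and whose predecessor saw $G\le2$. That predecessor also saw $G^{(1)}\le2M$. We split these transmissions according to whether they themselves see $G^{(1)}\le2M$. Their rate is then at most

$$
\mathbb E[f_1\mathbb 1\{G>2\}]+\mathbb E\big[Kf_1\,\mathbb 1\{G^{(1)}>2M\}\big].
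$$

By symmetry, $f_1$ can be replaced by $\bar f$ in the first term, which is therefore at most $9\sqrt{C\varepsilon}$. By Lemma 3, the second term is at most $12\sqrt M\sqrt{C\varepsilon/M}$. This proves (15).

*Step 2: The inter-transmission time and the load are concentrated.* By (7),

$$
T_0=\frac{z_1}{1-s_1/2}-\frac{(1-s_0)z_0}{1-s_0/2}.
$$

This expression equals $m$ when $z_0=z_1=\gamma$ and $G_0=G_1=g$. The coefficients of $z_0$ and $z_1$ are bounded Lipschitz functions of the loads. Hence,

$$
|T_0-m|\le C\sum_{n=0}^1\big(|z_n-\gamma|+|G_n-g|\big).
$$

We apply (13), (14), and the Cauchy–Schwarz inequality on $\{G_0\le2,\,G_1\le2\}$, and (15) on $\{G_0\le2<G_1\}$. This gives

$$
\bar G\,\mathbb E^0\big[\min\{|T_0-m|,2\}\,\mathbb 1\{G_0\le2\}\big]\le C\sqrt\varepsilon .
$$

Since $T_0$ is independent of $G_0$, (14) yields $\mathbb E[\min\{|T-m|,2\}]\le C\sqrt\varepsilon$. Consequently, there is an absolute constant $C_1$ such that

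$$
\mathbb P[|T-m|\le w]\ge0.995,\qquad w=C_1\sqrt\varepsilon.\tag{16}
$$

As $\varepsilon$ is small, we may assume $w\le1/400$.

Since $m<2$, we also have $\mathbb E[T]\ge m-C\sqrt\varepsilon$, and so $\bar G\le g+C\sqrt\varepsilon$. With (12), this gives

$$
\mathbb E|G-\bar G|\le2\,\mathbb E|G-g|=2(\bar G-g)+4\,\mathbb E[(g-G)^+]\le C\sqrt\varepsilon.\tag{17}
$$

*Step 3: The terms $1/a^2$ and $1/h$.* Transmissions require readings, so the density of $T$ is at most $a$.

Every battery level is left at rate at most $a+h\le2h$. By uniformization, $T$ is the $J$th point of a Poisson process of rate $2h$, for some independent index $J$. A Poisson distribution with mean $\nu$ has no atom larger than $\nu^{-1/2}$. Thus the density of $T$ at $t\ge1$ is at most $2h/\sqrt{2ht}\le\sqrt{2h}$.

Now (16) implies

$$
w\ge\frac1{3a},\qquad w\ge\frac1{3\sqrt h}.\tag{18}
$$

*Step 4: The battery term.* Suppose that $E<mh$. Let $\Theta$ be the time from a transmission to the $E$th subsequent energy arrival. If $\Theta\le m-3w<T$, the remaining waiting time at $m-3w$ is exponential. It falls in $[2w,4w]$ w.p. $e^{-2w\lambda_E}-e^{-4w\lambda_E}\le\frac14$. So (16) requires $\mathbb P[\Theta>m-3w]>\frac12$.

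The variable $\Theta$ has mean $E/h$ and variance $E/h^2$. By Chebyshev's inequality and (18),

$$
m-\frac Eh\le3w+\frac{\sqrt{2E}}h\le3w+\sqrt{\frac{2m}h}\le Cw.\tag{19}
$$

*Step 5: The sharing term.* Let $M<\infty$. On the event in (16), $N$ lies between the numbers of energy arrivals up to times $m-w$ and $m+w$. Each of these Poisson variables has variance at most $2h$. By Chebyshev's inequality,

$$
\mathbb P[|N-mh|\le d]\ge0.99,\qquad d=hw+30\sqrt h\le91hw,
$$

where the last inequality uses (18). This window contains $W\le3d$ integers. All of them are at least $mh-d\ge3d$, because $w\le1/400$. Lemma 4 therefore applies. Together with (17) and $\bar G\ge\frac12$, it gives

$$
C\sqrt\varepsilon\ge\frac c{\sqrt{Mh\sqrt\varepsilon}},
$$

that is, $\varepsilon\ge c(Mh)^{-2/3}$. Combining this with (18) and (19) gives $\varepsilon\ge cD$. ∎

**Corollary 2 (Number of sources).** *If $h\ge1$, $E=\lceil mh\rceil$, and $\sqrt h\le a\le h$, then $A^*-\gamma$ is within absolute constant factors of $E^{-1}+(ME)^{-2/3}$.*

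*Proof:* The last term of $D$ vanishes, $a^{-2}\le1/h$, and $h\le E\le3h$. ∎

In this regime, the gap is of order $E^{-1}$ with private sources and $E^{-2/3}$ with one common source. The first order is recovered if and only if $M$ is at least of order $\sqrt E$. By Theorem 2, enlarging the battery at fixed $h$ does not improve the order.

## VI. Numerical Example

We take $h=5$ and $E=8$. These correspond to the larger system in [4], which has $U=1000$ and $\eta=0.005$. Table I gives the limiting throughput of the full-battery baseline, evaluated from $S=\bar Ge^{-\bar G}$ and from (8).

**Table I.** Throughput for $k=E=8$, $\lambda=a$, and $h=5$.

| Update rate $a$ | 1 | 2.5 | 5 | 10 |
|---|---|---|---|---|
| Private sources ($M=\infty$) | 0.262 | 0.303 | 0.319 | 0.327 |
| Common source ($M=1$) | 0.253 | 0.265 | 0.239 | 0.189 |

At $a=2.5$, the largest rate considered in [4], a common source costs about $12\%$ of the throughput. At the higher rates, the two throughputs move in opposite directions. At $a=50$, Lemma 2 gives $A\approx2.29$ for private sources, while Corollary 1 gives $A>7.2$ for a common source.

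## VII. Conclusions

We analyzed shared energy sources in slotted ALOHA on the collision channel, in the limit of many devices. We found that i) under threshold strategies, the battery profile is Dirichlet-multinomial and the throughput has a closed form; ii) with finitely many sources, the average AoI of the full-battery baseline diverges with the update rate; iii) no battery-dependent strategy achieves a normalized average AoI below $\gamma$; and iv) for $1\le a\le h$, the smallest gap to $\gamma$ is of order $D$, where sharing contributes $(Mh)^{-2/3}$, and a threshold strategy with a suitable access rate attains this order.

Our lower bound on the gap uses $a\le h$, and we have not proved it for faster updates. The sharp constants in Theorem 2 and the minimum AoI with capture also remain open.
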